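\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\expec}{\mathsf{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bM}{\boldsymbol{M}}
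\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\HR}{H\"usler--Reiss}
\newcommand{\FR}{Fr\'echet}

\title{Exact representation of multivariate extremes by\\ logistic, \HR\ and exchangeable factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every max-stable distribution is a max-linear combination of independent multivariate factors, one for each extreme direction. In this representation theorem, due to Mourahib, Kiriliouk and Segers, the factors are as arbitrary as the distribution itself. The models that are fitted and simulated, however, have logistic or \HR\ factors.

We determine how far the factors can be prescribed when countably many are allowed. Every max-stable distribution has a largest part that is generated exactly by logistic factors, and we identify it. Logistic factors alone suffice if and only if, on each extreme direction, the angular measure has a density in logarithmic coordinates that is lower semicontinuous and decays at most exponentially. For \HR\ factors, Gaussian decay takes the place of exponential decay. Exchangeable factors suffice whenever the associated generalized Pareto distribution has a density.

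For densities of smoothness $\beta$, we construct exact parametric representations in which the $k$-th factor has weight $O(k^{-1-\beta/(m-1)})$, where $m$ is the size of the largest extreme direction. We prove that this order is optimal, with no logarithmic gap. Truncation yields models with $r$ factors that have the correct margins and extreme directions and total variation error $O(r^{-\beta/(m-1)})$.
\end{abstract}

\section{Introduction}

An extreme event seldom involves all variables under study. A flood reaches some gauging stations and spares the others, and a financial shock may stay within one sector. The groups of variables that can be jointly extreme without the remaining ones are known as extreme directions. A model for tail dependence has to describe both these groups and the dependence within each of them.

The mixture model of Mourahib, Kiriliouk and Segers \cite{MKS} does so. It has the form $M_j=\max_k a_{jk}Z^{(k)}_j$, where the factors $\bZ^{(k)}$ are independent max-stable vectors and the zeros of the matrix $(a_{jk})$ determine the extreme directions. The main theorem on this model \cite[Theorem~4.8]{MKS} says that it covers all multivariate extreme value (mev) distributions, and hence all multivariate generalized Pareto (mgp) distributions.

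That theorem gives no control on the factors. If there is a single extreme direction, the only factor is the distribution one started from. By contrast, the explicit densities and samplers in \cite{MKS}, as well as the parametric models in \cite{MKS2,MES}, are based on logistic \cite{Tawn} and \HR\ \cite{HR} factors. Our aim is a representation theorem in which the factors have these prescribed forms.

We allow countably many factors and obtain two results. First, Theorem~\ref{thm:main} represents an arbitrary mev distribution by parametric factors, exchangeable factors with a density, and at most one singular factor per extreme direction. The parametric part is the largest possible, which gives necessary and sufficient conditions for an exact logistic or \HR\ representation. Second, Theorems~\ref{thm:upper} and~\ref{thm:lower} find the best rate at which the coefficients of such a representation can decay, for every degree of smoothness.

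Earlier universality results for parametric factors concern approximation. Foug\`eres, Mercadier and Nolan \cite{FMN} show that max-linear and generalized logistic models are dense for uniform convergence of distribution functions; see \cite{FMB} for cross-nested logit models and \cite{BD} for Dirichlet mixtures. This mode of convergence controls neither densities nor extreme directions. Building asymmetric models from exchangeable ones through a coefficient matrix is the device of Khoudraji \cite{Kh} and Liebscher \cite{Li}; we show that its countable version reaches every mgp distribution with a density. Recently, Mourahib, Engelke and Segers \cite[Theorem~4.2]{MES} proved that their \HR\ graphical models are mixture \HR\ models under a condition on the coefficients. With countably many factors, no such condition is needed (Example~\ref{ex:graph}).

Several ideas in the proofs come from elsewhere. We work in the hyperplane coordinates of Wan \cite{Wan}, in which the problem becomes one of expanding a density in translates of kernels, with positive coefficients. Such expansions are classical in potential theory: see \cite{BW,HL} for Poisson kernels and Rano\v{s}ov\'a \cite{Ra} for normal densities. The qualitative Lemma~\ref{lem:lsc} belongs to that tradition, and we claim no novelty for its exhaustion argument. For smooth densities, finite normal mixtures with positive weights attain the approximation rate below up to logarithmic factors \cite{KRV,STG}, and we borrow the bias correction used there. Gaussian approximation with signed coefficients is treated in \cite{HRon}. Our quantitative results differ in that the expansion is both exact and positive, and the upper and lower bounds on its coefficients match.

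Section~\ref{sec:background} sets up the coordinates and the countable mixture model. The representation theorem is the subject of Section~\ref{sec:rep}, and the decay of the coefficients that of Section~\ref{sec:decay}. Section~\ref{sec:conclusion} lists what remains open. The three appendices contain the proofs.

\section{Background}
\label{sec:background}

\paragraph{Notation.}
Put $D=\{1,\ldots,d\}$. Functions are applied to vectors coordinate by coordinate, $\bar y$ is the arithmetic mean of the coordinates of $\by$, and $\|\cdot\|$ is the Euclidean norm. For non-empty $J\subseteq D$, define
\[
V_J=\Bigl\{\bu\in\reals^J:\sum_{j\in J}u_j=0\Bigr\},\qquad W(\bu)=\sum_{j\in J}\ee^{u_j}.
\]
Densities on $V_J$ refer to Lebesgue measure on that space. Since $\max\bu\ge|J|^{-3/2}\|\bu\|$ on $V_J$,
\begin{equation}\label{eq:W}
\exp\bigl(|J|^{-3/2}\|\bu\|\bigr)\le W(\bu)\le|J|\,\ee^{\|\bu\|},\qquad W(\bu+\bv)\le W(\bu)\,\ee^{\|\bv\|}.
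\end{equation}
Countable sets may be finite or empty. We write $\dtv(P,Q)=\sup_B|P(B)-Q(B)|$. The positive constants $c$ and $C$ may change from line to line.

\subsection{Extreme directions and profile measures}

Throughout, mev distributions have unit-\FR\ margins. Such a distribution $G$ is determined by its exponent measure $\mu$ on $\EE=[0,\infty)^d\setminus\{\boldsymbol0\}$, or by its stable tail dependence function (stdf) $\ell$, through
\[
-\ln G(\bone/\bx)=\ell(\bx)=\mu\bigl(\EE\setminus[\boldsymbol0,\bone/\bx]\bigr).
\]
We have $1\le\ell(\bone)\le d$. The associated mgp distribution $H$ is the law of the vector $\bY$ for which $\ee^{\bY}$ has distribution $\mu(\,\cdot\cap\mathbb L)/\ell(\bone)$, where $\mathbb L=\{\bx\in\EE:\max\bx>1\}$. A set $J$ is an \emph{extreme direction} if $\mu$ charges the face $\EE_J=\{\bx\in\EE:x_j>0\text{ iff }j\in J\}$.

A point of $\EE_J$ can be written uniquely as $\bx_J=t\ee^{\bu}$ with $t>0$ and $\bu\in V_J$. By homogeneity, the restriction of $\mu$ to $\EE_J$ takes the form $t^{-2}\diff t\,\nu_J(\mathrm d\bu)$. Adapting the terminology of \cite{Wan}, we call the finite measure $\nu_J$ the \emph{profile measure} on $J$. Integration over $t$ gives
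\begin{equation}\label{eq:stdf}
\ell(\bx)=\sum_{J}\int_{V_J}\max_{j\in J}(x_j\ee^{u_j})\,\nu_J(\mathrm d\bu)
\end{equation}
and, for Borel sets $B\subseteq V_J$,
\begin{equation}\label{eq:mgp}
\pr\bigl[\ee^{\bY}\in\EE_J,\ \bY_J-\bar Y_J\bone\in B\bigr]=\frac1{\ell(\bone)}\int_B\ee^{\max\bu}\,\nu_J(\mathrm d\bu).
\end{equation}
Formula~\eqref{eq:stdf} is a bijection between mev distributions and families $(\nu_J)$ that satisfy $\sum_{J\ni j}\int\ee^{u_j}\diff\nu_J=1$ for every $j$. On the face $J$, the angular measure for the $L_1$-norm is the image of $W\diff\nu_J$ under $\bw(\bu)=\ee^{\bu}/W(\bu)$.

Let $\upsilon$ be the sum of the Lebesgue measures on the faces $\ln\EE_J$, as in \cite[Section~3.2]{MKS}. Then $H$ has a $\upsilon$-density if and only if each $\nu_J$ with $|J|\ge2$ has a density $f_J$. On the face $J$ and for $\max\by>0$, the density of $H$ is then proportional to $\ee^{-\bar y_J}f_J(\by_J-\bar y_J\bone)$.

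\subsection{The mixture model}

A \emph{factor} on $J$ is an mev random vector indexed by $J$ whose only extreme direction is $J$. It is described by a single profile measure, on $V_J$.

\begin{definition}\label{def:mixture}
Let $R$ be countable, and let $A=(a_{jk})_{j\in D,k\in R}$ be a non-negative matrix with unit row sums. Suppose that the column sums $s_k=\sum_ja_{jk}$ are positive. The \emph{signature} of column $k$ is $J_k=\{j:a_{jk}>0\}$. Given independent factors $\bZ^{(k)}$ on $J_k$, the \emph{mixture model} is the random vector $\bM$ with coordinates
\[
M_j=\sup_{k:\,j\in J_k}a_{jk}Z^{(k)}_j,\qquad j\in D.
\]
\end{definition}

For finite $R$, this is the model of \cite{MKS}. The result to be improved reads as follows.

\begin{theorem}[{\cite[Theorem~4.8]{MKS}}]\label{thm:MKS}
Each mev distribution is the law of a mixture model in which no two columns have the same signature.
\end{theorem}

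In profile coordinates, a column acts on its factor by translation. Let $\nu^{(k)}$ be the profile measure of $\bZ^{(k)}$, and write $(a_{jk})_{j\in J_k}=\hat a_k\ee^{\bz_k}$ with $\hat a_k>0$ and $\bz_k\in V_{J_k}$. We call $\rho_k=\hat a_k\,\nu^{(k)}(\,\cdot-\bz_k)$ the \emph{component} of column $k$.

\begin{lemma}\label{lem:dictionary}
\begin{enumerate}
\item[(i)] The law of $\bM$ is the mev distribution with profile measures $\nu_J=\sum_{k:J_k=J}\rho_k$. Moreover, $s_k=\int W\diff\rho_k$.
\item[(ii)] A non-zero measure $\rho$ on $V_J$ with $\int W\diff\rho<\infty$ is a multiple of a translate of the profile measure of a factor. The law of this factor is unique.
\item[(iii)] If the profile measures of $G$ are written as countable sums of non-zero measures, then the summands are the components of a mixture model with law $G$.
\end{enumerate}
\end{lemma}

The two parametric families have the following profile measures.

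\begin{lemma}\label{lem:families}
Let $|J|\ge2$. The logistic factor, with stdf $(\sum_{j\in J}x_j^{1/\alpha})^\alpha$ for some $\alpha\in(0,1)$, has a profile density proportional to $W(-\bu/\alpha)^{\alpha-|J|}$. The profile measure of a \HR\ factor is proportional to a non-degenerate normal law on $V_J$. If all off-diagonal entries of the variogram matrix equal $2\sigma^2$, this law is $\mathcal N(\boldsymbol0,\sigma^2I)$.
\end{lemma}

By convention, a univariate factor belongs to both families and has a profile density.

\section{Representation by prescribed factors}
\label{sec:rep}

\subsection{Main theorem and characterizations}

To treat both families at once, put $\theta=1$ for the logistic family and $\theta=2$ for the \HR\ family.

\begin{definition}
A function $f:V_J\to[0,\infty]$ is \emph{$\theta$-admissible} if it is lower semicontinuous and there exist $c,C>0$ such that $f(\bu)\ge c\exp(-C\|\bu\|^\theta)$ for all $\bu\in V_J$.
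\end{definition}

For $|J|\ge2$, let $\nu_J^{\mathrm{ac}}$ be the absolutely continuous part of $\nu_J$. Let $\nu_J^\theta$ be the largest measure below $\nu_J$ that has a $\theta$-admissible density, and put $\nu_J^\theta=0$ if no measure below $\nu_J$ has one. The existence of a largest such measure is shown in Appendix~\ref{app:rep}. For singletons, put $\nu_J^\theta=\nu_J^{\mathrm{ac}}=\nu_J$.

\begin{theorem}\label{thm:main}
Fix the logistic or the \HR\ family. Each mev distribution $G$ is the law of a mixture model in which, for every $J$, the columns with signature $J$ consist of
\begin{enumerate}
\item[(a)] countably many columns with exchangeable factors from the family, whose components add up to $\nu_J^\theta$;
\item[(b)] countably many columns with exchangeable factors having a profile density, whose components add up to $\nu_J^{\mathrm{ac}}-\nu_J^\theta$;
\item[(c)] at most one further column, with component $\nu_J-\nu_J^{\mathrm{ac}}$.
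\end{enumerate}
This is best possible. In any mixture model with law $G$, the components with signature $J$ add up to at most $\nu_J^\theta$ over the factors from the family, and to at most $\nu_J^{\mathrm{ac}}$ over the factors having a profile density.
\end{theorem}

Adding up the components that share a signature returns Theorem~\ref{thm:MKS}. The cases in which some kinds of columns are absent are now easy to describe.

\begin{corollary}\label{cor:iff}
An mev distribution is the law of a mixture model
\begin{enumerate}
\item[(i)] with logistic factors if and only if $\nu_J$ has a $1$-admissible density for each extreme direction $J$ with $|J|\ge2$;
\item[(ii)] with \HR\ factors if and only if $\nu_J$ has a $2$-admissible density for each such $J$, and then the factors can be chosen exchangeable;
\item[(iii)] with exchangeable factors having profile densities if and only if its mgp distribution has a $\upsilon$-density.
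\end{enumerate}
\end{corollary}

\begin{remark}
Every mixture logistic model is thus also a mixture \HR\ model, while a non-degenerate multivariate \HR\ distribution is never a mixture logistic model. Lower semicontinuity is not peculiar to these two families: it is necessary for any family of factors with continuous profile densities.
\end{remark}

\subsection{Examples}

\begin{example}[Graphical models]\label{ex:graph}
Consider a mixture \HR\ graphical model in the sense of \cite[Section~4]{MES}. On each extreme direction, its exponent measure density is a product of clique densities divided by a product of separator densities. Each of these is either constant or a finite sum of \HR\ densities in some of the coordinates. Hence $f_J$ is continuous and $|\ln f_J(\bu)|\le C(1+\|\bu\|^2)$. By Corollary~\ref{cor:iff}(ii), every such model is a countable mixture \HR\ model.
\end{example}

The next example shows that columns of kinds (b) and (c) are needed. In both parts, the margins are normalized by means of Lemma~\ref{lem:dictionary}(ii).

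\begin{example}
Let $d=2$, and let the profile density equal $2W^{-2}$ on a compact, nowhere dense set of positive measure and $W^{-2}$ elsewhere. Suppose that a lower semicontinuous function $g$ lies below this density almost everywhere. The open set $\{g>W^{-2}\}$ then meets the complement of the compact set in a null set, so it is empty. The parametric part is therefore $W^{-2}\diff\bu$, and columns of kind (b) make up the rest.

Next, let $d=3$, and let the profile measure be length measure on a segment in the plane $V_D$. A component with an exchangeable factor is invariant under a rotation through $2\pi/3$. If it is carried by a line, it must sit at a single point. Hence no mixture model for this distribution has even one exchangeable factor.
\end{example}

\section{Decay of the coefficients}
\label{sec:decay}

The column sum $s_k$ measures the importance of column $k$. Indeed, if $\ell^{(k)}$ is the stdf of $\bZ^{(k)}$, then this column generates a fraction $\ell^{(k)}((a_{jk})_{j\in J_k})/\ell(\bone)$ of the threshold exceedances, and that fraction lies between $s_k/d^2$ and $s_k$. We now ask how fast $s_k$ can tend to zero.

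\subsection{The optimal order}

\begin{definition}\label{def:regular}
Let $\beta>0$ and $q=|J|-1\ge1$. A continuous function $f:V_J\to(0,\infty)$ is \emph{$\beta$-regular} if there exists $L\ge1$ such that
\begin{enumerate}
\item[(R1)] $f(\bv)\le Lf(\bu)$ whenever $\|\bu-\bv\|\le1$;
\item[(R2)] for all $\bu\in V_J$ and $\delta\in(0,1]$, some polynomial $P$ of degree at most $\beta$ satisfies $|f-P|\le L\delta^\beta f(\bu)$ on the ball with centre $\bu$ and radius $\delta$;
\item[(R3)] $\int(Wf)^{q/(q+\beta)}\diff\bu<\infty$.
\end{enumerate}
An mev distribution is \emph{$\beta$-regular} if $\nu_J$ has a $\beta$-regular density for each extreme direction $J$ with $|J|\ge2$.
\end{definition}

Condition (R2) is a H\"older--Zygmund condition of order $\beta$, relative to the size of $f$. Regularity is preserved by translations, positive multiples and finite sums. In the rest of the section, $m\ge2$ is the size of the largest extreme direction and
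\[
\tau=\beta/(m-1).
\]

\begin{theorem}\label{thm:upper}
A $\beta$-regular mev distribution is the law of a mixture model with logistic factors whose column sums satisfy
\[
s_k\le Ck^{-1-\tau},\qquad k=1,2,\ldots,
\]
for some finite $C$. The same holds with exchangeable \HR\ factors.
\end{theorem}

The bound is sharp, even if the two families are combined and arbitrary variogram matrices are allowed. For a model with finitely many columns, we put $s_k=0$ beyond the last one.

\begin{theorem}\label{thm:lower}
Let $\beta>0$. Let $\mathcal R$ be a collection of non-empty sets with union $D$ whose largest member has size $m\ge2$. There exists a $\beta$-regular mev distribution $G$, with mgp distribution $H$ and with $\mathcal R$ as its set of extreme directions, for which the following holds.
\begin{enumerate}
\item[(i)] Every mixture model with law $G$ whose factors are logistic or \HR\ satisfies
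\[
\limsup_{r\to\infty}\,r^\tau\sum_{k>r}s_k>0.
\]
In particular, $s_k=o(k^{-1-\tau})$ is impossible.
\item[(ii)] There exists $c>0$ such that, for all large $r$, the mgp distribution $H'$ of any mixture model with at most $r$ logistic or \HR\ factors satisfies $\dtv(H,H')\ge c\,(r\ln r)^{-\tau}$.
\end{enumerate}
\end{theorem}

Truncating the representation in Theorem~\ref{thm:upper} leads back to the finite parametric models of \cite[Section~4.2]{MKS}.

\begin{corollary}\label{cor:finite}
Let $G$ be $\beta$-regular, with mgp distribution $H$ and set of extreme directions $\mathcal R$. Fix either family. For each $r\ge|\mathcal R|$, there is a mixture model with at most $r$ factors, all from the family, whose set of extreme directions is $\mathcal R$ and whose mev and mgp distributions satisfy
\[
\dtv(G,G_r)+\dtv(H,H_r)\le Cr^{-\tau}.
\]
The constant $C$ does not depend on $r$.
\end{corollary}

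\subsection{Parametric examples}

\begin{example}[Dirichlet-type densities]
Suppose that the angular density on the face $J$ is $g(\bw)\prod_{j\in J}w_j^{\gamma_j-1}$, where $\gamma_j>0$ and $g$ is positive and H\"older of order $\beta$ on the closed face. The Jacobian of $\bu\mapsto\bw(\bu)$ is proportional to $\prod_jw_j$, so that $Wf_J$ is proportional to $g(\bw)\prod_jw_j^{\gamma_j}$. All derivatives of positive order of $\bw(\bu)$ and $\ln W(\bu)$ are bounded, and $\min_jw_j\le\ee^{-c\|\bu\|}$. Hence $f_J$ is $\beta$-regular. In particular, finite Dirichlet mixtures \cite{BD}, on any collection of faces, are $\beta$-regular for every $\beta$.
\end{example}

\begin{example}[Extremal-$t$ model]
In this model \cite{Op}, $\ell(\bx)$ is proportional to $\expec[\max_jx_j(X_j\vee0)^\lambda]$, where $\lambda>0$ and $\bX$ is a non-degenerate normal vector with standard margins and density $\varphi$. All $2^d-1$ non-empty sets are extreme directions. A change of variables shows that $f_J(\bu)$ is proportional to $F(\ee^{\bu/\lambda})$, where
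\[
F(\bx)=\int_0^\infty t^{\lambda+|J|-1}\int_{(-\infty,0]^{D\setminus J}}\varphi(t\bx,\bx')\diff\bx'\diff t .
\]
Away from the origin, $F$ is smooth, positive and homogeneous of degree $-\lambda-|J|$. So $\ln f_J$ has bounded derivatives of every positive order, and $Wf_J\le C\exp(-|J|\max\bu/\lambda)$. The model is thus $\beta$-regular for every $\beta$. For any given power of $k$, it is exactly a mixture logistic model with coefficients decaying faster than that power.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

The unspecified factors of Theorem~\ref{thm:MKS} can be replaced by logistic, \HR\ or exchangeable ones, to an extent that Theorem~\ref{thm:main} determines for every mev distribution. The price is that signatures repeat, in general infinitely often. For $\beta$-regular distributions, the optimal order of the coefficients is $k^{-1-\beta/(m-1)}$.

Some questions remain. Our bounds match for exact representations, but for approximation by arbitrary finite models, Theorem~\ref{thm:lower}(ii) and Corollary~\ref{cor:finite} differ by a factor $(\ln r)^\tau$. Condition (R1) excludes Gaussian tails, so that Example~\ref{ex:graph} comes without a rate. Finally, the countable representations are not unique, and we have not tracked how the constants depend on the dimension.

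\appendix

\section{Proofs of Section~\ref{sec:background}}

\begin{proof}[Proof of Lemma~\ref{lem:dictionary}]
Let $\ell^{(k)}$ be the stdf of $\bZ^{(k)}$. By independence and \eqref{eq:stdf},
\[
-\ln\pr[\bM\le\bone/\bx]=\sum_k\ell^{(k)}\bigl((a_{jk}x_j)_{j\in J_k}\bigr)=\sum_k\int\max_{j\in J_k}(x_j\ee^{u_j})\,\rho_k(\mathrm d\bu).
\]
Moreover, $\int\ee^{u_j}\diff\rho_k=a_{jk}$ for $j\in J_k$. This proves (i).

In (ii), put $a_j=\int\ee^{u_j}\diff\rho\in(0,\infty)$. For $\hat a>0$ and $\bz\in V_J$, the measure $\nu=\hat a^{-1}\rho(\,\cdot+\bz)$ satisfies $\int\ee^{u_j}\diff\nu=1$ for all $j\in J$ if and only if $(a_j)_{j\in J}=\hat a\ee^{\bz}$. This equation has exactly one solution $(\hat a,\bz)$.

For (iii), apply (ii) to each summand and use $(a_j)_{j\in J}$, completed by zeros, as its column. The rows add up to one because $\sum_{J\ni j}\int\ee^{u_j}\diff\nu_J=1$. Now apply (i).
\end{proof}

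\begin{proof}[Proof of Lemma~\ref{lem:families}]
On the logarithmic scale, the logistic exponent measure has a density proportional to $(\prod_j\ee^{-y_j/\alpha})(\sum_j\ee^{-y_j/\alpha})^{\alpha-|J|}$; see \cite[Section~4.2.1]{MKS}. At $\by=\bu+t\bone$, this equals $\ee^{-t}W(-\bu/\alpha)^{\alpha-|J|}$.

The \HR\ stdf is $\expec[\max_jx_j\ee^{U_j}]$, where $\bU\sim\mathcal N(-\frac12\operatorname{diag}\Sigma,\Sigma)$ and $\Sigma$ is a positive definite matrix with the given variogram \cite[Section~4.2.2]{MKS}. By \eqref{eq:stdf}, the profile measure is $\expec[\ee^{\bar U};\,\bU-\bar U\bone\in\cdot\,]$. An exponential tilt of a normal law only changes its mean, so this measure is proportional to a non-degenerate normal law on $V_J$. For the constant variogram, take $\Sigma=\sigma^2I$. Then $\bar U$ is independent of $\bU-\bar U\bone$, which has law $\mathcal N(\boldsymbol0,\sigma^2I)$ on $V_J$.
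\end{proof}

\section{Proofs of Section~\ref{sec:rep}}
\label{app:rep}

Fix $J$ with $q=|J|-1\ge1$, and identify $V_J$ isometrically with $\reals^q$. For $\sigma\in(0,1)$, let $\kappa_\sigma$ be the probability density proportional to $W(-\bu)^{\sigma-|J|}$ in the logistic case, and the standard normal density in the \HR\ case. Put
\[
\phi_\sigma(\bu)=\sigma^{-q}\kappa_\sigma(\bu/\sigma).
\]
By Lemmas~\ref{lem:dictionary} and~\ref{lem:families}, a multiple of a translate of $\phi_\sigma$ corresponds to an exchangeable factor from the family. There exists $b>0$ such that, for every multi-index $\gamma$ and uniformly in $\sigma$,
\begin{equation}\label{eq:kappa}
|\partial^\gamma\kappa_\sigma(\bu)|\le C_\gamma\exp(-b\|\bu\|^\theta).
\end{equation}
In the logistic case, this follows from \eqref{eq:W} and the inequalities $|\partial^\gamma W|\le W$ and $W^{-|J|}\le W^{\sigma-|J|}\le W^{-1}$. After enlarging $C_\gamma$, the bound \eqref{eq:kappa} also holds with exponent $1$ in place of $\theta$.

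\begin{lemma}\label{lem:lsc}
Every $\theta$-admissible function is, pointwise, a countable sum of terms $c_k\phi_{\sigma_k}(\,\cdot-\bz_k)$ with $c_k>0$.
\end{lemma}

\begin{proof}
First let $f$ be finite, continuous and $\theta$-admissible, and fix $n\ge1$. Let $\chi$ be a continuous function with values in $[0,1]$ that equals $1$ for $\|\bu\|\le n$ and $0$ for $\|\bu\|\ge n+1$. Put $g=\chi f/2$ and, for $h\in(0,1]$, consider the finite sum
\[
\Phi=h^q\sum_{\bz\in h\mathbb Z^q}g(\bz)\,\phi_\sigma(\,\cdot-\bz).
\]
For $\|\bu\|\ge2n+2$, the bound \eqref{eq:kappa} gives $\Phi(\bu)\le C\sigma^{-q}\exp\{-b\|\bu\|^\theta/(2\sigma)^\theta\}$, with $C$ independent of $\sigma$ and $h$. If $\sigma$ is small, this is at most $f(\bu)/2$ for all such $\bu$.

On the ball $\|\bu\|\le2n+2$, the function $f$ is bounded away from zero. Further, $\phi_\sigma*g\to g$ uniformly as $\sigma\to0$, and $\Phi\to\phi_\sigma*g$ uniformly as $h\to0$ for fixed $\sigma$. So we can also arrange that $|\Phi-g|\le f/4$ on this ball.

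Then $\Phi\le3f/4$ everywhere, and $\Phi\ge f/4$ for $\|\bu\|\le n$. The remainder $f-\Phi$ is again finite, continuous and $\theta$-admissible, and it is at most $3f/4$ for $\|\bu\|\le n$. Repeat the construction on the successive remainders with $n=1,2,\ldots$. The remainders tend to zero pointwise, as required.

A general $\theta$-admissible $f$ lies above a function $f_0=c\exp(-C\|\cdot\|^\theta)$. Being non-negative and lower semicontinuous, $f-f_0$ is a sum $\sum_{n\ge1}g_n$ of finite, non-negative, continuous functions. Apply the first part to each $g_n+2^{-n}f_0$.
\end{proof}

\begin{lemma}\label{lem:sym}
Every non-negative integrable function $f$ on $V_J$ is, almost everywhere, a countable sum of translates of non-negative functions that are invariant under permutations of the coordinates.
\end{lemma}

\begin{proof}
With $\pi$ running through the permutations of $J$, put
\[
f^{\bz}(\bu)=\min_\pi f\bigl(\bz+\pi(\bu-\bz)\bigr),\qquad I(f)=\sup_{\bz\in V_J}\int f^{\bz}.
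\]
Then $f^{\bz}\le f$, the function $f^{\bz}(\,\cdot+\bz)$ is permutation invariant, and $I$ is monotone in $f$.

We claim that $\int f>0$ implies $I(f)>0$. Choose $c>0$ such that $E=\{f>c\}$ has positive measure, and let $\bz$ be a density point of $E$. In a small ball around $\bz$, the complement of $E$ occupies a fraction less than $1/|J|!$. The maps $\bu\mapsto\bz+\pi(\bu-\bz)$ preserve this ball and Lebesgue measure. Hence $f^{\bz}>c$ on a set of positive measure, which proves the claim.

Now put $f_0=f$ and $f_{n+1}=f_n-f_n^{\bz_n}$, where $\bz_n$ is chosen such that $\int f_n^{\bz_n}\ge I(f_n)/2$. Then $\sum_nI(f_n)\le2\int f$. The decreasing limit $f_\infty$ thus satisfies $I(f_\infty)=0$, and so it vanishes almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Singletons are trivial, so let $|J|\ge2$. We first show that $\nu_J^\theta$ is well defined. Suppose that the class of $\theta$-admissible $f$ with $f\diff\bu\le\nu_J$ is not empty. It is closed under finite maxima and increasing limits, so it has a member $f$ with maximal integral. For any other member $g$, we have $\int\max(f,g)=\int f$, whence $g\le f$ almost everywhere. Thus $\nu_J^\theta=f\diff\bu$.

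Expand the density of $\nu_J^\theta$, if this measure is not zero, by Lemma~\ref{lem:lsc}. Expand the density of $\nu_J^{\mathrm{ac}}-\nu_J^\theta$ by Lemma~\ref{lem:sym}. Add the term $\nu_J-\nu_J^{\mathrm{ac}}$, discard null terms, and apply Lemma~\ref{lem:dictionary}(iii). The factors of kind (b) are exchangeable. Indeed, if $\rho$ is permutation invariant, then $\int\ee^{u_j}\diff\rho$ does not depend on $j$, so a multiple of $\rho$ is the profile measure of a factor, and the stdf of this factor is symmetric.

Conversely, consider any mixture model with law $G$. By Lemma~\ref{lem:families} and \eqref{eq:W}, a component with a factor from the family has a continuous $\theta$-admissible density. A non-empty countable sum of such densities is $\theta$-admissible. By Lemma~\ref{lem:dictionary}(i), the corresponding measure lies below $\nu_J$, hence below $\nu_J^\theta$. In the same way, a sum of absolutely continuous components lies below $\nu_J^{\mathrm{ac}}$.
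\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
By Theorem~\ref{thm:main}, a representation as in (i) or (ii) exists if and only if $\nu_J^\theta=\nu_J$ for all $J$. One as in (iii) exists if and only if $\nu_J^{\mathrm{ac}}=\nu_J$ for all $J$.
\end{proof}

\section{Proofs of Section~\ref{sec:decay}}

We keep the notation of Appendix~\ref{app:rep} and put $p=\lfloor\beta\rfloor+1$, so that $p>\beta$.

\subsection{The upper bound}

Fix a $\beta$-regular function $f$ on $V_J$. The idea is to split $f$ into positive layers of geometrically decreasing height, each of them smooth at its own scale. Each layer is replaced by a positive sum of kernels, and the error is small enough to be absorbed by the next layer. Define
\[
\|g\|_f=\sup\frac{|g|}f,\qquad\|g\|_{f,\delta}=\max_{|\gamma|\le p}\delta^{|\gamma|}\|\partial^\gamma g\|_f ,
\]
the latter for $g$ of class $C^p$. Condition (R1) gives $f(\bv)\le L^{1+\|\bu-\bv\|}f(\bu)$. Choose $\sigma_*\in(0,1)$ with $\sigma_*(1+\ln L)\le b/2$. By \eqref{eq:kappa}, for $\sigma\le\sigma_*$ and $|\gamma|\le p+1$,
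\begin{equation}\label{eq:weight}
|\partial^\gamma\phi_\sigma(\bu-\bv)|\,L^{1+\|\bu-\bv\|}\le C\sigma^{-q-|\gamma|}\ee^{-b\|\bu-\bv\|/(2\sigma)}.
\end{equation}

\begin{lemma}\label{lem:step}
There is a constant $C_1$ with the following property. Let $\eta\in(0,1]$ and $\delta\in(0,\sigma_*]$, and put $\sigma=\eta\delta$ and $h=\eta^p\sigma$. If $\|g\|_{f,\delta}<\infty$, then there is a function $\tilde g$ such that $\Phi=h^q\sum_{\bz\in h\mathbb Z^q}\tilde g(\bz)\phi_\sigma(\,\cdot-\bz)$ satisfies
\[
\|\tilde g-g\|_f\le C_1\eta\,\|g\|_{f,\delta},\qquad\|g-\Phi\|_{f,\sigma}\le C_1\eta^p\,\|g\|_{f,\delta}.
\]
\end{lemma}

\begin{proof}
We may assume that $\|g\|_{f,\delta}=1$. The operator $\Delta g=g-\phi_\sigma*g$ commutes with differentiation. By \eqref{eq:weight} and the mean value theorem,
\[
\|\Delta g\|_f\le C\|g\|_f,\qquad\|\Delta g\|_f\le C\sigma\max_{|\gamma|=1}\|\partial^\gamma g\|_f .
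\]
Using the second bound $l$ times and the first one $i-l$ times, we get
\begin{equation}\label{eq:Delta}
\|\partial^\gamma\Delta^ig\|_f\le C\eta^l\delta^{-|\gamma|},\qquad0\le l\le i\le p,\quad l+|\gamma|\le p.
\end{equation}
As in \cite{KRV}, correct the bias by putting $\tilde g=\sum_{i=0}^{p-1}\Delta^ig$. By \eqref{eq:Delta}, we have $\|\tilde g-g\|_f\le C\eta$ and $\|\tilde g\|_{f,\delta}\le C$. Further, $g-\phi_\sigma*\tilde g=\Delta^pg$, and \eqref{eq:Delta} with $i=p$ and $l=p-|\gamma|$ gives $\|\Delta^pg\|_{f,\sigma}\le C\eta^p$.

It remains to compare $\Phi$ with $\phi_\sigma*\tilde g$. Fix $\bu$ and $|\gamma|\le p$, and put $F(\bz)=\tilde g(\bz)\,\partial^\gamma\phi_\sigma(\bu-\bz)$. Then $\partial^\gamma\Phi(\bu)$ is the Riemann sum with mesh $h$ for $\int F=\partial^\gamma(\phi_\sigma*\tilde g)(\bu)$. By \eqref{eq:weight} and since $\sigma\le\delta$,
\[
\|\nabla F(\bz)\|\le C\sigma^{-q-|\gamma|-1}\ee^{-b\|\bu-\bz\|/(2\sigma)}f(\bu).
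\]
As $h\le\sigma$, the right-hand side varies by a bounded factor on each cell of the grid. The error of the Riemann sum is thus at most $Ch\sigma^{-|\gamma|-1}f(\bu)=C\eta^p\sigma^{-|\gamma|}f(\bu)$.
\end{proof}

\begin{lemma}\label{lem:layers}
There is a constant $C_2$ with the following property. For each $\eta\in(0,1)$, we can write $f=\sum_{n\ge0}g_n$ pointwise in such a way that, with $\epsilon_n=\eta^{n\beta}$,
\[
\|g_n\|_{f,\eta^{n+2}}\le C_2\epsilon_n,\qquad\|g_n-\epsilon_nf\|_f\le C_2\eta^\beta\epsilon_n .
\]
\end{lemma}

\begin{proof}
Let $\omega$ be a smooth function supported by the unit ball such that $\omega*P=P$ for all polynomials $P$ of degree at most $\beta$. Put $\omega_\delta=\delta^{-q}\omega(\,\cdot/\delta)$ and $f_\delta=\omega_\delta*f$. For $0<\delta\le\delta'\le1$,
\begin{equation}\label{eq:moll}
\|f_\delta\|_{f,\delta}\le C,\qquad\|f_\delta-f\|_f\le C\delta^\beta,\qquad\|f_\delta-f_{\delta'}\|_{f,\delta}\le C(\delta')^\beta.
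\end{equation}
The first bound follows from (R1) and $\int|\partial^\gamma\omega_\delta|\le C\delta^{-|\gamma|}$. The other two follow in the same way after subtracting from $f$ the polynomial in (R2), for the radii $\delta$ and $\delta'$, respectively. This subtraction changes neither $f_\delta-f$ nor $f_\delta-f_{\delta'}$.

Put $F_n=(1-\epsilon_n)f_{\eta^{n+1}}$, so that $F_0=0$ and $F_n\to f$. Define
\[
g_n=F_{n+1}-F_n=(1-\eta^\beta)\,\epsilon_nf_{\eta^{n+2}}+(1-\epsilon_n)\bigl(f_{\eta^{n+2}}-f_{\eta^{n+1}}\bigr).
\]
Since $(\eta^{n+1})^\beta=\eta^\beta\epsilon_n$, both claims follow from \eqref{eq:moll}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $J$ be an extreme direction with $|J|\ge2$, and let $f=f_J$. Put $C_3=C_1(C_2+1)$, and fix $\eta\in(0,\sigma_*]$ so small that
\[
C_3\eta^{p-\beta}\le1/4,\qquad C_3\eta+C_2\eta^\beta\le1/4.
\]
We construct by induction functions $e_n$ with $\|e_n\|_{f,\eta^{n+2}}\le\epsilon_n/4$, starting from $e_0=0$. Given $e_n$, apply Lemma~\ref{lem:step} to $g_n+e_n$ with $\delta=\eta^{n+2}$. This produces a function $\tilde g_n$ and a kernel sum $\Phi_n$, with scale $\sigma_n=\eta^{n+3}$ and mesh $h_n=\eta^{n+3+p}$. Put $e_{n+1}=g_n+e_n-\Phi_n$. Then
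\begin{gather*}
\|e_{n+1}\|_{f,\eta^{n+3}}\le C_3\eta^p\epsilon_n\le\epsilon_{n+1}/4,\\
\|\tilde g_n-\epsilon_nf\|_f\le(C_3\eta+1/4+C_2\eta^\beta)\,\epsilon_n\le\epsilon_n/2 .
\end{gather*}
The first line completes the induction. The second shows that $0<\tilde g_n\le2\epsilon_nf$. Since $\sum_{i<n}\Phi_i=\sum_{i<n}g_i-e_n\to f$, we obtain
\[
f=\sum_{n\ge0}\ \sum_{\bz\in h_n\mathbb Z^q}c_{n,\bz}\,\phi_{\sigma_n}(\,\cdot-\bz),\qquad0<c_{n,\bz}\le Ch_n^{q+\beta}f(\bz).
\]
From here on, constants may depend on $\eta$.

By \eqref{eq:W}, \eqref{eq:kappa} and $\sigma_n\le b/2$, the column sum belonging to the term $(n,\bz)$ is
\[
s_{n,\bz}=c_{n,\bz}\int W(\bu)\,\phi_{\sigma_n}(\bu-\bz)\diff\bu\le Cc_{n,\bz}W(\bz).
\]
By (R1) and \eqref{eq:W}, it follows that $s_{n,\bz}\le Ch_n^{q+\beta}(Wf)(\bu)$ for all $\bu\in\bz+[0,h_n)^q$. Summing a geometric series, we find for $t>0$ that
\[
\#\{(n,\bz):s_{n,\bz}>t\}\le\int\sum_{n:\,Ch_n^{q+\beta}(Wf)(\bu)>t}h_n^{-q}\diff\bu\le Ct^{-q/(q+\beta)}\int(Wf)^{q/(q+\beta)}\diff\bu .
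\]
The last integral is finite by (R3).

Do this for every extreme direction with $|J|\ge2$, add one column for each singleton extreme direction, and apply Lemma~\ref{lem:dictionary}(iii). As $q/(q+\beta)\le1/(1+\tau)$, at most $Ct^{-1/(1+\tau)}$ column sums exceed $t$, for every $t\in(0,d]$. Listing the columns by decreasing sum gives $s_k\le Ck^{-1-\tau}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Keep the first $r'=r-|\mathcal R|$ columns of the model in Theorem~\ref{thm:upper}. Replace the remaining columns of each signature by their sum, with any factor from the family. The row sums and the set of signatures do not change. Put $t_j=\sum_{k>r'}a_{jk}$ and $t=\sum_jt_j\le Cr^{-\tau}$.

Let $\bM'$ be the maximum over the retained columns. In both models, coordinate $j$ is the maximum of $M_j'$ and an independent \FR\ variable, with scales $1-t_j$ and $t_j$, respectively. It therefore differs from $M_j'$ with probability $t_j$. Hence $\dtv(G,G_r)\le2t$.

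Let $\mu'$ be the exponent measure of $\bM'$. The exponent measures of both models dominate $\mu'$ and exceed it on $\mathbb L$ by a mass of at most $t$. Thus, on the exponential scale, both mgp distributions dominate $\mu'(\,\cdot\cap\mathbb L)/\{\mu'(\mathbb L)+t\}$. As $\mu'(\mathbb L)+t\ge\ell(\bone)\ge1$, this measure has mass at least $1-t$. Hence $\dtv(H,H_r)\le t$.
\end{proof}

\subsection{The lower bound}

Fix $J\in\mathcal R$ with $|J|=m$, so that $q=m-1$ and $\tau=\beta/q$. Let $\mathcal K$ be the set of laws of $\bz+B\bX$, where $\bz\in\reals^q$, $B$ is any $q\times q$ matrix, and $\bX$ has either the standard normal density or one of the logistic densities $\kappa_\alpha$. Every logistic or \HR\ component on $J$ is a multiple of a member of $\mathcal K$.

By \eqref{eq:kappa}, $\expec\|\bX\|\le C$, and $\langle\boldsymbol e,\bX\rangle$ has a density bounded by $C$ for each unit vector $\boldsymbol e$. Moreover, $\int|\kappa_\alpha-\kappa_{\alpha'}|\le C|\alpha-\alpha'|$, because the derivative of $W^{\alpha-m}$ with respect to $\alpha$ is bounded by the integrable function $W^{-1}\ln W$.

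Let $\psi$ be a non-zero smooth function with compact support in $(0,1)^q$ and values in $[0,1]$. For $n\ge1$, put $\delta=2^{-n}$ and $N=2^{nq}$. Let $\psi_{n,1},\ldots,\psi_{n,N}$ be the rescaled copies of $\psi$ on the dyadic subcubes $Q_1,\ldots,Q_N$ of $(0,1)^q$ with side $\delta$. For a finite signed measure $\rho$, put
\[
T_n\rho=\Bigl(\int\psi_{n,i}\diff\rho\Bigr)_{i=1}^N\in\reals^N.
\]
The norm $\|T_n\rho\|_1$ is at most the total variation norm of $\rho$. In particular, $\mathcal D=T_n\mathcal K$ lies in the unit ball of $\|\cdot\|_1$. Constants below do not depend on $n$.

We will compare volumes. Done in the norm $\|\cdot\|_1$, this would lose a logarithm, because there are too many elongated normal laws. The next lemma provides a weaker norm that hardly sees them. The use of \v{S}id\'ak's inequality to bound a volume is as in Gluskin \cite{Gl}.

\begin{lemma}\label{lem:norm}
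There are constants $C_4,C_5\ge1$ and, for each $n$, a norm $\|\cdot\|_*\le\|\cdot\|_1$ on $\reals^N$ such that
\begin{enumerate}
\item[(a)] the unit ball of $\|\cdot\|_*$ has volume at most $(C_4/N)^N$;
\item[(b)] for $\epsilon\in(0,1]$, the set $\{c\bv:0\le c\le1,\ \bv\in\mathcal D\}$ can be covered by at most $N(2/\epsilon)^{C_5}$ balls of $\|\cdot\|_*$-radius $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} We show that, for $t\in(0,1]$, the set $\{\bv\in\mathcal D:\|\bv\|_\infty\ge t\}$ can be covered by at most $N(2/t)^C$ balls of $\|\cdot\|_1$-radius $t$.

Let $\bv$ come from the law of $\bz+B\bX$, and suppose that $v_i\ge t$. Then $\pr[\bz+B\bX\in Q_i]\ge t$. Projecting on a unit vector $\boldsymbol e$ for which $\|B^\top\boldsymbol e\|$ equals the operator norm $\|B\|$, we get $\|B\|\le C\delta/t$. By Markov's inequality, the distance from $\bz$ to $Q_i$ is then at most $C\delta/t^2$.

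The map $\bu\mapsto(\psi_{n,i}(\bu))_{i=1}^N$ is Lipschitz into $\|\cdot\|_1$ with constant $C/\delta$. Within each of the two families, $\bv$ is therefore a $C$-Lipschitz function of $(\bz/\delta,B/\delta,\alpha)$. For each of the $N$ values of $i$, this parameter is confined to a set of diameter $C/t^2$ in a space of fixed dimension. The claim follows.

\emph{Step 2.} For $l\ge1$, put $t_l=2^{-l}$ and $\mathcal D_l=\{\bv\in\mathcal D:t_l<\|\bv\|_\infty\le2t_l\}$. By Step~1, $\mathcal D_l$ contains a $t_l$-net $\mathcal N_l$ for $\|\cdot\|_1$ with at most $2^{Cl}N$ points. These points satisfy $\|\bv\|^2\le\|\bv\|_1\|\bv\|_\infty\le2t_l$. Define
\[
\Xi=\bigl\{\bxi\in[-1,1]^N:|\langle\bxi,\bv\rangle|\le t_l^{1/4}\text{ for all }l\ge1\text{ and }\bv\in\mathcal N_l\bigr\}.
\]
By \v{S}id\'ak's inequality \cite{Si}, the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The slab of a point $\bv\in\mathcal N_l$ has measure at least $\exp\{-C\exp(-2^{l/2}/4)\}$. Since $\sum_l2^{Cl}\exp(-2^{l/2}/4)<\infty$, the Gaussian measure of $\Xi$ is at least $\ee^{-CN}$, and hence so is its volume.

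It follows that $\|\bv\|_*=\max_{\bxi\in\Xi}\langle\bxi,\bv\rangle$ is a norm. It is bounded by $\|\bv\|_1$, and its unit ball is the polar body of $\Xi$. By the Blaschke--Santal\'o inequality \cite{Sa}, the product of the volumes of a symmetric convex body and its polar is at most the squared volume of the Euclidean unit ball. The latter is at most $(2\pi\ee/N)^N$, which gives (a).

For $\bv\in\mathcal D_l$, comparison with a point of the net yields $\|\bv\|_*\le t_l^{1/4}+t_l\le2\|\bv\|_\infty^{1/4}$. So every $\bv\in\mathcal D$ satisfies $\|\bv\|_*\le\epsilon/2$ or $\|\bv\|_\infty\ge(\epsilon/4)^4$. Apply Step~1 with $t=(\epsilon/4)^4$, and discretize $c$ in steps of $\epsilon/2$, to obtain (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a random density.} Let $\xi_{n,i}$ be independent and uniform on $[0,1]$, and put
\[
f=W^{-2}+\sum_{n\ge1}2^{-n\beta}\sum_{i=1}^{2^{nq}}\xi_{n,i}\psi_{n,i}.
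\]
Every realization is $\beta$-regular. Indeed, $W^{-2}$ is $\beta$-regular by \eqref{eq:W} and $|\partial^\gamma W|\le W$, and the series is non-negative, continuous and supported by the unit cube. To check (R2) for the series on a ball of radius $\delta'$, replace each term with $2^{-n}\ge\delta'$ by its Taylor polynomial of degree $p-1$, with error at most $C2^{n(p-\beta)}(\delta')^p$, and drop the other terms. The total error is at most $C(\delta')^\beta$.

Put $c_1=\int\psi^2\le1$ and $\zeta=c_1/(4\ee C_4)$. Call a sequence of non-random sets $\Sigma_n\subseteq\reals^N$ \emph{small} if, for all large $n$, the set $\Sigma_n$ can be covered by at most $\ee^N$ balls of $\|\cdot\|_*$-radius $\zeta N^{-\tau}$. We claim that for a small sequence, almost surely,
\begin{equation}\label{eq:far}
\inf_{\bv\in\Sigma_n}\|T_nf-\bv\|_1\ge\zeta N^{-\tau}\qquad\text{for all large }n.
\end{equation}
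Conditionally on the variables $\xi_{n',i}$ with $n'\ne n$, the vector $T_nf$ is uniform on a cube with side $c_1N^{-1-\tau}$. If the inequality fails, then $T_nf$ lies in one of $\ee^N$ given balls of $\|\cdot\|_*$-radius $2\zeta N^{-\tau}$. By Lemma~\ref{lem:norm}(a), this has probability at most $(2\ee\zeta C_4/c_1)^N=2^{-N}$. The Borel--Cantelli lemma gives \eqref{eq:far}.

\emph{Step 2: two small sequences.} Let $K\ge1$ be an integer and $\Lambda$ a power of two. For $N\ge\Lambda$, put $r=N/\Lambda$ and
\[
\Sigma_n^K=\Bigl\{\sum_{k\le r}c_k\bv_k:\ \bv_k\in\mathcal D,\ 0\le c_k\le Kk^{-1-\tau}\Bigr\}.
\]
We show that this sequence is small if $\Lambda=\Lambda_K$ is large enough. As in Carl's inequality \cite{Ca}, split the indices into the blocks $r_l/2<k\le r_l$, where $r_l=2^{-l}r$ and $0\le l\le\log_2r$. Put
\[
\epsilon_l=\frac{\zeta\Lambda^{-\tau}}{2^{2+\tau}K}\,2^{-l(1+\tau)} .
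\]
In block $l$, approximate $c_k\bv_k/\{K(r_l/2)^{-1-\tau}\}$ within $\epsilon_l$ by means of Lemma~\ref{lem:norm}(b). The total error is at most
\[
\sum_lr_lK(r_l/2)^{-1-\tau}\epsilon_l\le\tfrac12\zeta N^{-\tau}\sum_{l\ge0}2^{-l}=\zeta N^{-\tau}.
\]
The approximating sum over block $l$ depends only on a multiset of at most $r_l$ centres, taken from a set of at most $n_l=N(2/\epsilon_l)^{C_5}$ points. Since $n_l\ge r_l$, there are at most $(2\ee n_l/r_l)^{r_l}$ such multisets. The logarithm of the number of approximants is therefore at most
\[
\sum_l2^{-l}r\ln\bigl\{2\ee\Lambda2^l(2/\epsilon_l)^{C_5}\bigr\}\le C(K)\,N\,\frac{1+\ln\Lambda}\Lambda ,
\]
with $C(K)$ independent of $\Lambda$. This is at most $N$ for large $\Lambda$.

Next, for $r=\lfloor\lambda_KN/\ln N\rfloor$ with $\lambda_K\in(0,1)$, put
\[
\tilde\Sigma_n^K=\Bigl\{\sum_{k\le r}c_k\bv_k:\ \bv_k\in\mathcal D,\ 0\le c_k\le K\Bigr\}.
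\]
Approximate each $c_k\bv_k/K$ within $\zeta N^{-\tau}/(Kr)$. The logarithm of the number of approximants is at most $C(K)\,r\ln N$. So this sequence is small too, provided that $\lambda_K$ is small enough.

Fix a realization $f$ for which \eqref{eq:far} holds for $\Sigma_n^K$ and $\tilde\Sigma_n^K$, for all integers $K\ge1$.

\emph{Step 3: the distribution $G$.} Take a coefficient matrix with one column for each member of $\mathcal R$. On $J$, use the factor that Lemma~\ref{lem:dictionary}(ii) associates with $f\diff\bu$. On the other members of size at least two, use the factor associated with $W^{-2}\diff\bu$. The resulting law $G$ is $\beta$-regular, its set of extreme directions is $\mathcal R$, and $\nu_J=c_0f(\,\cdot-\bz_0)\diff\bu$ for some $c_0>0$ and $\bz_0\in V_J$.

\emph{Step 4: proof of (i).} Suppose that a model as in (i) satisfies $\sum_{k>r}s_k=o(r^{-\tau})$. We apply Lemma~\ref{lem:dictionary}(i), using $W\ge1$ and the translation invariance of $\mathcal K$. This gives $f\diff\bu=\sum_kc_kP_k$ with $P_k\in\mathcal K$ and $0\le c_k\le s_k/c_0$.

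Rearrange the terms so that $c_k$ is non-increasing, which does not increase the tail sums. Then $c_k\le(2/k)\sum_{i\ge k/2}c_i\le Kk^{-1-\tau}$ for some integer $K$. By \eqref{eq:far} for $\Sigma_n^K$, for all large $n$,
\[
\zeta N^{-\tau}\le\Bigl\|T_nf-\sum_{k\le N/\Lambda_K}c_kT_nP_k\Bigr\|_1\le\sum_{k>N/\Lambda_K}c_k=o(N^{-\tau}).
\]
This is a contradiction.

\emph{Step 5: proof of (ii).} Let $\nu_J'$ and $\ell'$ belong to a model with at most $r$ logistic or \HR\ factors. By \eqref{eq:mgp} and $\ee^{\max\bu}\ge1$, the total variation norm of $\nu_J/\ell(\bone)-\nu_J'/\ell'(\bone)$ is at most $2\dtv(H,H')$. Hence there exist $P_k\in\mathcal K$ and $c_k\in[0,d^2/c_0]$ such that, for all $n$,
\[
\Bigl\|T_nf-\sum_{k\le r}c_kT_nP_k\Bigr\|_1\le\frac{2d}{c_0}\,\dtv(H,H').
\]
Fix an integer $K\ge d^2/c_0$, and take the smallest $n$ for which $\lfloor\lambda_KN/\ln N\rfloor\ge r$. Then $N\le Cr\ln r$. For large $r$, the left-hand side is at least $\zeta N^{-\tau}$ by \eqref{eq:far} for $\tilde\Sigma_n^K$.
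\end{proof}

\begin{thebibliography}{99}

\bibitem{BD} M.-O. Boldi and A.~C. Davison. A mixture model for multivariate extremes. \emph{J. R. Stat. Soc. B}, 69:217--229, 2007.

\bibitem{BW} F.~F. Bonsall and D. Walsh. Vanishing $l^1$-sums of the Poisson kernel, and sums with positive coefficients. \emph{Proc. Edinburgh Math. Soc.}, 32:431--447, 1989.

\bibitem{Ca} B. Carl. Entropy numbers, $s$-numbers, and eigenvalue problems. \emph{J. Funct. Anal.}, 41:290--306, 1981.

\bibitem{FMB} M. Fosgerau, D. McFadden and M. Bierlaire. Choice probability generating functions. \emph{J. Choice Model.}, 8:1--18, 2013.

\bibitem{FMN} A.-L. Foug\`eres, C. Mercadier and J.~P. Nolan. Dense classes of multivariate extreme value distributions. \emph{J. Multivariate Anal.}, 116:109--129, 2013.

\bibitem{Gl} E.~D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR Sb.}, 64:85--96, 1989.

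\bibitem{HRon} T. Hangelbroek and A. Ron. Nonlinear approximation using Gaussian kernels. \emph{J. Funct. Anal.}, 259:203--219, 2010.

\bibitem{HL} W.~K. Hayman and T.~J. Lyons. Bases for positive continuous functions. \emph{J. London Math. Soc.}, 42:292--308, 1990.

\bibitem{HR} J. H\"usler and R.-D. Reiss. Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.}, 7:283--286, 1989.

\bibitem{Kh} A. Khoudraji. \emph{Contributions \`a l'\'etude des copules et \`a la mod\'elisation de valeurs extr\^emes bivari\'ees}. PhD thesis, Universit\'e Laval, 1995.

\bibitem{KRV} W. Kruijer, J. Rousseau and A. van der Vaart. Adaptive Bayesian density estimation with location-scale mixtures. \emph{Electron. J. Stat.}, 4:1225--1257, 2010.

\bibitem{Li} E. Liebscher. Construction of asymmetric multivariate copulas. \emph{J. Multivariate Anal.}, 99:2234--2250, 2008.

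\bibitem{MES} A. Mourahib, S. Engelke and J. Segers. Not everything breaks at once: graphical models for multivariate tails with multiple extreme directions. arXiv:2612.36942, 2026.

\bibitem{MKS} A. Mourahib, A. Kiriliouk and J. Segers. Multivariate generalized Pareto distributions along extreme directions. \emph{Extremes}, 2025. arXiv:2311.04618.

\bibitem{MKS2} A. Mourahib, A. Kiriliouk and J. Segers. A penalized least-squares estimator for extreme-value models with multiple extreme directions. arXiv:2506.15272, 2025.

\bibitem{Op} T. Opitz. Extremal $t$ processes: elliptical domain of attraction and a spectral representation. \emph{J. Multivariate Anal.}, 122:409--413, 2013.

\bibitem{Ra} J. Rano\v{s}ov\'a. Sets of determination for parabolic functions on a half-space. \emph{Comment. Math. Univ. Carolin.}, 35:497--513, 1994.

\bibitem{Sa} L.~A. Santal\'o. Un invariante af\'in para los cuerpos convexos del espacio de $n$ dimensiones. \emph{Portugal. Math.}, 8:155--161, 1949.

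\bibitem{STG} W. Shen, S.~T. Tokdar and S. Ghosal. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. \emph{Biometrika}, 100:623--640, 2013.

\bibitem{Si} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62:626--633, 1967.

\bibitem{Tawn} J.~A. Tawn. Modelling multivariate extreme value distributions. \emph{Biometrika}, 77:245--253, 1990.

\bibitem{Wan} P. Wan. Characterizing extremal dependence on a hyperplane. Preprint, 2024.

\end{thebibliography}

\end{document}
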